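# Last Iterate Risk Bounds of SGD with Adaptive Stepsize: The Limits of Losses and Gradient Norms, and the Value of One More Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive stepsizes, such as AdaGrad-Norm, the Polyak stepsize and line search, react to the loss and the gradient norm of the current sample. The instance-wise comparison of stepsizes by Wu et al. (2022) concerns schedules fixed in advance. We ask whether reacting to the data helps on any single problem.

For overparameterized Gaussian linear regression with a polynomial-like spectrum, we prove an instance-wise lower bound for *every* rule that sees the current residual and gradient norm. The rule may also remember all past data, know the true parameter, and take arbitrarily large or negative steps. It follows that, at bounded signal-to-noise ratio, tuned geometric decay matches all such rules up to a constant factor in risk and a polylogarithmic factor in sample size.

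One more bit about the current sample changes the answer. Skipping the samples whose gradients are misaligned with a direction computed from past data gives a polynomial improvement. For power-law problems, we determine up to a logarithm how many such bits are needed.

## 1 Introduction

There are two common ways to choose the stepsize of stochastic gradient descent (SGD). One fixes a schedule before training, typically by halving the stepsize at regular intervals. The other adjusts the stepsize during the run, using observed losses and gradient norms. The second saves tuning effort. It is less clear whether it can produce a better model than a well-tuned schedule.

For overparameterized linear regression, Wu et al. (2022) gave problem-dependent bounds for the last iterate under geometric decay. They also showed, under a signal-to-noise condition, that polynomial decay is no better on any instance. Their bounds display a limitation: after $N$ steps, eigendirections with eigenvalue well below $1/N$ have not been learned.

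An adaptive rule has several possible ways around this limitation. It can take a very long step and repair the damage afterwards, wait for an unusually informative sample, or stop at a lucky moment. The usual second-moment recursion does not cover these strategies, because the stepsize is correlated with both the iterate and the sample. In this paper we extend the instance-wise comparison to all of them.

**Contributions.** Our first result is a lower bound for all stepsize rules that observe the current sample through its residual and its norm (Theorem 4.1). It holds for each fixed instance, in expectation and in probability, with no bound on the stepsizes. It implies that geometric decay is instance-wise optimal among these rules, up to logarithmic factors and the signal-to-noise ratio (Theorem 4.2).

Our second result measures the value of further information. If a rule may inspect $Q$ samples in full before choosing their stepsizes, then the lower bound persists beyond the first $O(Q)$ eigendirections. Conversely, $O(k\log k)$ inspections of *one bit* each suffice to learn $k$ directions, even when their eigenvalues are far below $1/N$ (Theorem 4.3). This rule uses nonnegative stepsizes and does not know the true parameter.

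**Notation.** We write $\|v\|_A^2=v^\top Av$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable $X$. The Euclidean norm is $\|\cdot\|$, and $\log$ has base 2. Unless stated otherwise, $c,C,N_0$ and the constants in $\lesssim$ are positive and depend only on the parameter $\rho$ of Assumption 3.2.

## 2 Related Work

**Predetermined Stepsizes.** Ge et al. (2019) proved that geometric decay is nearly minimax optimal in finite dimension. Wu et al. (2022) made the analysis dimension-free and instance-wise. For power-law problems, Zhang et al. (2024) identified ranges in which SGD and momentum SGD are minimax optimal, and Li et al. (2026) and Bordelon and Mori (2026) optimized over schedules. Steps beyond the stability threshold accelerate gradient descent (Agarwal et al., 2021), and also mini-batch SGD on spectra with large gaps (Kelner et al., 2022). Our lower bound covers all predetermined schedules as a special case, including those with long steps.

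**Adaptive Stepsizes.** Convergence guarantees are known for AdaGrad-Norm (Ward et al., 2019), stochastic line search (Vaswani et al., 2019) and the Polyak stepsize (Loizou et al., 2021). Two works are closest to our question. Collins-Woodfin et al. (2024) derived high-dimensional risk curves for adaptive stepsizes, and studied line search and AdaGrad-Norm on least squares. Kinouchi and Caticha (1992) optimized a sample-dependent update size for the perceptron with isotropic inputs, in a large-dimension limit. We know of no earlier finite-sample, instance-wise lower bound for the whole class of rules considered here.

**Sample Selection and Random Directions.** Selecting or weighting samples by gradient alignment appears in machine teaching (Liu et al., 2017) and example reweighting (Ren et al., 2018). Our upper bound combines this idea with a contraction argument like that for random pursuit (Stich et al., 2013). Our lower bound borrows two ideas. Inverse powers of the norm are Lyapunov functions for controlled random walks (Peres et al., 2013), and a line search in a random direction makes little progress in high dimension (Jägersküpper, 2007).

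## 3 Problem Setup and Preliminaries

**Linear Regression.** The feature $x$ has dimension $d\le\infty$ and covariance $H$ with finite trace. We work in an eigenbasis, so $H=\mathrm{diag}(\lambda_1,\lambda_2,\dots)$ with $\lambda_1\ge\lambda_2\ge\cdots>0$. We normalize $\lambda_1=1$.

**Assumption 3.1 (Gaussian model).** $x\sim\mathcal N(0,H)$ and $y=\langle w^*,x\rangle+\xi$, where $\|w^*\|_H<\infty$ and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $x$. We allow $\sigma=0$.

**Assumption 3.2 (Regular spectrum).** $d\ge4N$, and there is $\rho\in(0,1/2]$ such that
$$\rho\lambda_k\le\lambda_{2k}\le\lambda_k/2\qquad\text{for all }k\le d/2.$$

This covers $\lambda_k=k^{-\nu}$ and $\lambda_k=k^{-1}\log^{-\nu}(k+1)$ for $\nu>1$, which are the first two examples of Wu et al. (2022). Some condition of this kind is needed: in one dimension without noise, the stepsize $1/x^2$ reaches $w^*$ in one step.

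**SGD.** From a fixed $w_0$ and independent samples $(x_t,y_t)$, SGD computes
$$r_t=\langle w_{t-1},x_t\rangle-y_t,\qquad w_t=w_{t-1}-\gamma_tr_tx_t,\qquad t=1,\dots,N.$$
Let $\mathcal F_t$ be generated by the first $t$ samples and an independent random seed.

**Definition 3.3 (Adaptive rule).** At step $t$, a *rule with $Q$ inspections* first decides from $\mathcal F_{t-1}$ whether to inspect the sample. It inspects at most $Q$ times.

- Without an inspection, $\gamma_t$ is any real-valued measurable function of the past, $r_t$ and $\|x_t\|$.
- With an inspection, $\gamma_t$ is any real-valued measurable function of the past and $(x_t,y_t)$.

The rule may depend on $H,w^*,\sigma$ and $N$.

The case $Q=0$ is already broad. The gradient norm is $|r_t|\|x_t\|$, and the sample loss after a step of size $\gamma$ is $\frac12r_t^2(1-\gamma\|x_t\|^2)^2$. So this case contains AdaGrad-Norm, Polyak stepsizes, line searches on the sample loss, implicit SGD, clipping, and sample selection by loss or gradient norm. It also contains every controller driven by past gradients or by the exact test loss of past iterates. A rule that uses the current label and prediction separately, or the current gradient's direction, needs inspections.

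**Additional Notation.** Let $R_t=\|w_t-w^*\|_H^2$, which is twice the excess risk. We bound the harmonic mean $\underline R_N=1/\mathbb E[1/R_N]$. By the inequalities of Jensen and Markov,
$$\mathbb ER_N\ge\underline R_N,\qquad \mathbb P(R_N<\delta\underline R_N)\le\delta\quad\text{for all }\delta>0.$$
The initial error beyond index $k$, and its ridge-type counterpart, are
$$T_k=\sum_{i>k}\lambda_i(w_0-w^*)_i^2,\qquad B_k=\sum_i\min\{1,\lambda_k^2/\lambda_i^2\}\,\lambda_i(w_0-w^*)_i^2 .$$

## 4 Main Results

### 4.1 A Lower Bound

**Theorem 4.1 (A lower bound for adaptive stepsizes).** Suppose Assumptions 3.1 and 3.2 hold and $N\ge N_0$. Every rule with $Q$ inspections satisfies the following.

(a) For $C\le k\le d/2$,
$$\underline R_N\ge \exp\big(-CN\lambda_k-CQ/k\big)\,T_k .$$

(b) For $C\log N\le k\le d/2$,
$$\underline R_N\ge c\,e^{-CQ/k}\min\{T_k,\ \sigma^2k/N\}.$$

(c) If $Q=0$, then $\underline R_N\ge(\log N)^{-C}\min\{R_0,\ \sigma^2/N\}$.

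Part (a) is a bias bound and holds even without label noise. For $Q=0$, it says that the risk stays above a constant fraction of the initial error in the directions with $\lambda_i\lesssim1/N$.

Parts (b) and (c) are variance bounds. They do not follow from statistical minimax bounds, since the instance is fixed and the rule may know $w^*$.

A rule can stop as soon as $R_t$ falls below a threshold. The resulting probability bounds therefore also hold for the best iterate.

### 4.2 Comparison with Geometrically Decaying Stepsize

Geometric decay on $M$ samples uses $\gamma_t=\gamma_02^{-\lfloor t/K\rfloor}$ with $K=\lceil M/\log M\rceil$. Let $R_M^{\rm geo}$ be the error of its last iterate.

**Theorem 4.2 (An instance-wise comparison).** Suppose Assumptions 3.1 and 3.2 hold, $N\ge N_0$, $\sigma>0$ and $R_0\ge\sigma^2/N$. Let $M\ge N$ satisfy
$$\frac{M}{\log^4M}\ge\Big(\operatorname{tr}H+\frac{R_0}{\sigma^2}\Big)N(\log N)^{C}.$$
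Then there is $\gamma_0$ such that, for every rule without inspections,
$$\mathbb ER_M^{\rm geo}\le C\,\underline R_N\le C\,\mathbb ER_N .$$

Thus the conclusion of Wu et al. (2022) about polynomial decay extends, at a polylogarithmic cost in samples, to all rules based on losses and gradient norms. This includes a rule designed for the instance at hand.

### 4.3 An Upper Bound

The following rule reads one bit at each inspection. It uses the top $k$ eigenpairs of $H$ and a target accuracy $\varepsilon>0$.

**Algorithm 1 (SGD with an alignment test).**

1. Use stepsize zero on the first $N-Q$ samples. From these samples, compute the least squares fit $\hat w$ among vectors that differ from $w_0$ only in the first $k$ coordinates.
2. At each of the last $Q$ steps, let $\Delta$ be the projection of $w_{t-1}-\hat w$ on the first $k$ coordinates. If $\|\Delta\|_H\le3\varepsilon$, set $\gamma_t=0$. Otherwise put $v=H^{-1}\Delta$ and
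$$\gamma_t=\frac{\|v\|_H}{5k|r_t|}\,\mathbf 1\{\langle r_tx_t,v\rangle>0\}.$$

**Theorem 4.3 (An upper bound).** Suppose Assumptions 3.1 and 3.2 hold. Let $Ck\log(2k)\le Q\le N/2$ and $\varepsilon^2\ge80(B_k+\sigma^2k/N)$. Then Algorithm 1 satisfies $R_N\le660\,\varepsilon^2$ with probability at least $0.9$.

There is no requirement that $\lambda_k\gtrsim1/N$. The algorithm is meant to locate the boundary of Theorem 4.1, and we do not propose it as a practical method.

**Corollary 4.4 (Power-law examples).** Suppose Assumption 3.1 holds with $d=\infty$, $\lambda_i=i^{-\nu}$ and $\lambda_i(w_0-w^*)_i^2=i^{-\mu}$, where $\nu,\mu>1$. Let $N$ be large, and let constants depend on $\nu,\mu$. The rates of Algorithm 1 below hold with probability at least $0.9$.

1. Let $\sigma=1$. Every rule without inspections has $\underline R_N\gtrsim N^{-(\mu-1)/\max\{\nu,\mu\}}$. Geometric decay attains this rate up to logarithmic factors.
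2. Let $\sigma=1$ and $\mu<\nu$. Algorithm 1 attains the faster rate $N^{-(\mu-1)/\mu}$. For $N^{1/\nu}\le Q\le N^{1/\mu}$, every rule with $Q$ inspections has $\underline R_N\gtrsim Q^{-(\mu-1)}$, and Algorithm 1 attains $(Q/\log Q)^{-(\mu-1)}$.
3. Let $\sigma=0$ and $\mu<2\nu+1$. Every rule without inspections has $\underline R_N\gtrsim N^{-(\mu-1)/\nu}$. With any number of inspections, $\underline R_N\gtrsim N^{-(\mu-1)}$. Algorithm 1 attains $(N/\log N)^{-(\mu-1)}$.

The first rate in item 2 is minimax optimal over the corresponding class of targets. Zhang et al. (2024) attain it with momentum when $\nu\le2\mu$. Algorithm 1, which knows the top eigenpairs, attains it for every $\nu>\mu$. Items 2 and 3 also show that, up to a logarithm, one bit of an inspected sample is as useful as the whole sample.

## 5 Overview of the Proof Techniques

**What the Rule Can See.** Let $f=H^{1/2}(w-w^*)$ and $x=H^{1/2}z$. A step changes $f_i$ by $-a\lambda_iz_i$, where $a=\gamma r$. Progress in direction $i$ therefore requires correlation between $a$ and $z_i$. Lemma B.1 shows that, for any function $a$ of the residual and the norm, this correlation is at most of order $|f_i|/\|f\|$. In particular, a large error elsewhere hides direction $i$ from the rule.

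**The Cost of Long Steps.** Consider the error $S_j$ beyond index $2^j$. The sample has about $2^j$ effective dimensions in this subspace, so it is almost orthogonal to the error there. A step that is long relative to this subspace therefore increases $S_j$ (Lemma B.2).

**Combining Scales.** A long step can help a distant tail while harming a nearer one, so no single $S_j$ suffices. We use a weighted geometric mean of the $S_j$. With suitable weights, the benefit of a step is linear in its size $X$, while its cost grows like $X^p$ for some $p>1$. The net benefit is then bounded uniformly over all stepsizes.

## 6 Concluding Remarks

On regular spectra, stepsizes that react to losses and gradient norms obey the same bias and variance limits as geometric decay, up to logarithmic factors. A polynomial improvement at bounded signal-to-noise ratio requires more information about the current sample, and one bit of gradient alignment is enough.

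The proofs use Gaussian features and one sample per step. They do not cover exponentially decaying spectra, and we have not optimized the logarithmic factors.

## A Preliminaries

**Spectrum.** For $k\le d/2$, Assumption 3.2 gives
$$\rho^2k\lambda_k^2\le\sum_{i>k}\lambda_i^2\le2k\lambda_k^2,\qquad (2k)^{-\log(1/\rho)}\le\lambda_k\le 2/k. \tag{1}$$
For the first inequality, keep the terms $k<i\le2k$. For the second, the block $2^hk<i\le2^{h+1}k$ contributes at most $2^{-h}k\lambda_k^2$. The last two follow from $\rho^j\le\lambda_{2^j}\le2^{-j}$ and monotonicity.

**One Step.** When analyzing step $t$, we condition on $\mathcal F_{t-1}$ and mark updated quantities with a prime. Put $f=H^{1/2}(w_{t-1}-w^*)$ and $x_t=H^{1/2}z$, where the $z_i$ are independent standard normal variables. Then
$$r=\langle f,z\rangle-\xi,\qquad n:=\|x_t\|^2=z^\top Hz,\qquad f_i'=f_i-a\lambda_iz_i,\quad a:=\gamma_tr .$$
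Without an inspection, $a$ is a function of $(r,n)$.

## B Proof of Lower Bound

### B.1 Preparation: Two One-Step Lemmas

**Lemma B.1.** Let $b$ be a bounded measurable function of $(r,n)$.

(i) If $\sigma>0$, then $|\mathbb E[z_ib]|\le5|f_i|\,\|b\|_2/\sigma$ for every $i$.

(ii) Let $p>1$, $p'=p/(p-1)$ and $m=\lfloor4p'\rfloor+1$. Suppose $d>m$ and $f\ne0$. Then
$$|\mathbb E[z_ib]|\le C_p|f_i|\,\|b\|_p/\|f\|\qquad\text{for every }i\ge3,$$
where $C_p$ depends only on $p$ and $\rho$.

*Proof of (i).* If $|f_i|\ge\sigma$, apply Cauchy–Schwarz. Otherwise let $\tilde r=f_iz_i-\xi$, and let $\mathcal G$ be generated by $|z_i|$, $\tilde r$ and $(z_l)_{l\ne i}$. Then $b$ is $\mathcal G$-measurable, and Bayes' rule gives
$$\mathbb E[z_i\mid\mathcal G]=|z_i|\tanh\big(f_i|z_i|\tilde r/\sigma^2\big).$$
Since $|\tanh t|\le|t|$ and $\mathbb E[z_i^4\tilde r^2]=15f_i^2+3\sigma^2\le18\sigma^2$, this has $L^2$ norm at most $5|f_i|/\sigma$. Cauchy–Schwarz finishes the proof.

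*Proof of (ii).* By conditioning on $\xi$ and applying Jensen's inequality, we may assume $r=\langle f,z\rangle$. By density in $L^p$ of the law of $(r,n)$, we may assume $b\in C_c^\infty(\mathbb R^2)$. Define
$$\tilde b(r,n)=\int_0^\infty b(r,n+2\lambda_i\tau)e^{-\tau}\,d\tau .$$
This function is smooth and bounded, with bounded derivatives.

*Step 1: an identity.* Integration by parts in $\tau$ gives $b=\tilde b-2\lambda_i\partial_n\tilde b$. Gaussian integration by parts in $z_i$ gives
$$\mathbb E[z_i\tilde b]=f_i\,\mathbb E[\partial_r\tilde b]+2\lambda_i\,\mathbb E[z_i\partial_n\tilde b].$$
Therefore
$$\mathbb E[z_ib]=f_i\,\mathbb E[\partial_r\tilde b]. \tag{2}$$

*Step 2: $\|\tilde b\|_p\le p'\|b\|_p$.* Choose a plane $U$ that lies in the span of the first three coordinates and is orthogonal to $f$. Condition on the component of $z$ orthogonal to $U$. This fixes $r$, and
$$n=n_0+(\zeta-\zeta_0)^\top A(\zeta-\zeta_0),$$
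where $\zeta\sim\mathcal N(0,I_2)$, $A\succeq\lambda_3I_2$, and $n_0,\zeta_0$ are fixed.

Write $\zeta=\zeta_0+\sqrt t\,A^{-1/2}e$ with $e$ on the unit circle, and average over $\pm e$. The density $\psi(t)$ of $n-n_0$ vanishes for $t<0$. For $t\ge0$ it is proportional to
$$\int_{S^1}\exp\big(-\tfrac t2e^\top A^{-1}e\big)\cosh\big(\sqrt t\,\zeta_0^\top A^{-1/2}e\big)\,de .$$
Hence $\exp(t/(2\lambda_3))\psi(t)$ is nondecreasing on $\mathbb R$. As $\lambda_i\le\lambda_3$, we get $\psi(t-2\lambda_i\tau)\le e^\tau\psi(t)$, and so
$$\|b(r,n+2\lambda_i\tau)\|_p\le e^{\tau/p}\|b\|_p .$$
Minkowski's inequality gives the claim, because $\int_0^\infty e^{\tau/p-\tau}d\tau=p'$.

*Step 3: $|\mathbb E[\partial_r\tilde b]|\le C_p\|\tilde b\|_p/\|f\|$.* Put $\bar f=f/\|f\|$ and $\beta=\langle H\bar f,z\rangle$, which is Gaussian with variance at most 1. Gaussian integration by parts along $\bar f$ gives
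$$\|f\|\,\mathbb E[\partial_r\tilde b]=\mathbb E[\langle\bar f,z\rangle\tilde b]-2\,\mathbb E[\beta\,\partial_n\tilde b]. \tag{3}$$
The first term on the right is at most $C_p\|\tilde b\|_p$ in absolute value, by Hölder's inequality.

For the second term, let $\Pi$ project onto an $m$-dimensional subspace that lies in the span of the first $m+1$ coordinates and is orthogonal to $f$. Set
$$v=\Pi Hz,\qquad W_\delta=\frac{\beta v}{\|v\|^2+\delta}\quad(\delta>0).$$
Since $\Pi\nabla_z\tilde b=2v\,\partial_n\tilde b$, integration by parts in this subspace gives
$$\mathbb E\Big[2\beta\,\partial_n\tilde b\,\frac{\|v\|^2}{\|v\|^2+\delta}\Big]=\mathbb E\big[\tilde b\,(\langle z,W_\delta\rangle-\operatorname{div}W_\delta)\big].$$
Direct differentiation shows that
$$\operatorname{div}W_\delta=\frac{\langle H\bar f,v\rangle+\beta\operatorname{tr}(\Pi H)}{\|v\|^2+\delta}-\frac{2\beta\,v^\top Hv}{(\|v\|^2+\delta)^2}.$$
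Therefore, uniformly in $\delta$,
$$|\langle z,W_\delta\rangle-\operatorname{div}W_\delta|\le\frac{1+|\beta|\,\|\Pi z\|}{\|v\|}+\frac{(m+2)|\beta|}{\|v\|^2}.$$

The vector $v$ is a centered $m$-dimensional Gaussian with covariance at least $\lambda_{m+1}^2\Pi$. Since $m>4p'$, we have $\mathbb E\|v\|^{-4p'}\le C_p$. By Cauchy–Schwarz, the last display has $L^{p'}$ norm at most $C_p$. Applying Hölder's inequality and letting $\delta\to0$ bounds the second term of (3) by $C_p\|\tilde b\|_p$.

Steps 2 and 3 together with (2) prove (ii). ∎

For weights $\omega_i\in[0,1]$, not all zero, define
$$S=\sum_i\omega_if_i^2,\qquad u=\sum_i\omega_i\lambda_if_iz_i,\qquad s^2=\sum_i\omega_i\lambda_i^2,\qquad \kappa=\frac{s^2}{\max_i\omega_i\lambda_i^2}.$$

**Lemma B.2.** Suppose $S>0$ and $\kappa\ge20$. Let $a$ be any real random variable, and put $h=as/\sqrt S$ and $\bar a=a\mathbf 1\{|h|\le1\}$. Then, with absolute constants,
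$$\mathbb E[S/S']\le1+\frac2S\,\mathbb E[\bar au]-\frac1{10}\mathbb E\min\{h^2,1\}+Ce^{-c\kappa}. \tag{4}$$
In particular, $S'>0$ almost surely, and
$$\mathbb E[S/S']\le1+C/\kappa. \tag{5}$$

*Proof.* Let $\theta=u/(s\sqrt S)$ and $q=s^{-2}\sum_i\omega_i\lambda_i^2z_i^2$. Then
$$S'/S=1-2h\theta+h^2q,$$
and $\theta$ is a centered Gaussian with variance at most $1/\kappa$. Let $G=\{|\theta|\le1/16,\ q\ge1/4\}$.

On $G$ we have $S'/S\ge1+D$, where $D=-2h\theta+h^2/4\ge-1/64$. If $|h|\le1$, then $|D|\le3|h|/8$, so
$$\frac1{1+D}=1-D+\frac{D^2}{1+D}\le1+2h\theta-\frac{h^2}4+\frac{h^2}7\le1+2h\theta-\frac{h^2}{10}.$$
If $|h|>1$, then $D\ge1/8$ and $S/S'\le9/10$.

Off $G$, minimizing over $h$ gives $S/S'\le q/q_\perp$, where $q_\perp=q-\theta^2$. Thus, almost surely,
$$\frac S{S'}\le1+\frac{2\bar au}S-\frac{\min\{h^2,1\}}{10}+\mathbf 1_{G^c}\Big(\frac q{q_\perp}+2|\theta|\Big). \tag{6}$$

It remains to bound the last term. The variable $q$ is the squared norm of the Gaussian vector $(\sqrt{\omega_i}\lambda_iz_i/s)_i$. The variable $q_\perp$ is the squared norm of its projection orthogonal to $(\sqrt{\omega_i}f_i)_i$. Each is therefore a weighted sum of independent $\chi_1^2$ variables with weights $\alpha_l\le1/\kappa$. The weights sum to $1$ for $q$, and to at least $1-1/\kappa\ge1/2$ for $q_\perp$.

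By concavity, $\ln(1+2t\alpha_l)\ge\kappa\alpha_l\ln(1+2t/\kappa)$ for $t\ge0$. Hence
$$\mathbb Ee^{-tq}\le(1+2t/\kappa)^{-\kappa/2},\qquad \mathbb Ee^{-tq_\perp}\le(1+2t/\kappa)^{-\kappa/4}\le(1+t/10)^{-5}.$$
Taking $t=\kappa/2$ in the first bound gives $\mathbb P(q<1/4)\le e^{-\kappa/5}$. With the Gaussian tail of $\theta$, this yields $\mathbb P(G^c)\le3e^{-\kappa/512}$. The second bound gives
$$\mathbb Eq_\perp^{-4}=\frac16\int_0^\infty t^3\,\mathbb Ee^{-tq_\perp}\,dt\le C.$$
Since $\|q\|_4\le\|z_1^2\|_4$, we get $\|q/q_\perp\|_2\le C$. Cauchy–Schwarz in (6) now proves (4).

For (5), let $A=\|h\mathbf 1\{|h|\le1\}\|_2$. The two middle terms of (4) sum to at most $2A/\sqrt\kappa-A^2/10\le10/\kappa$. ∎

### B.2 Bias Lower Bound

*Proof of Theorem 4.1(a).* Assume $T_k>0$. Let $j_0$ be the least integer with $\rho^22^{j_0}\ge20$. For $k\ge2^{j_0}$, define $J$ by $2^J\le k<2^{J+1}$. For $j_0\le j\le J$, put
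$$S_j=\sum_{i>2^j}f_i^2,\qquad s_j^2=\sum_{i>2^j}\lambda_i^2,\qquad \ell_j=\lambda_{2^j}.$$
These correspond to the weights $\omega_i=\mathbf 1\{i>2^j\}$. By (1), their values of $\kappa$ are at least $\rho^22^j$, and
$$s_j\ge\rho2^{j/2}\ell_j\ge\rho^{j+1},\qquad \rho^2s_j\le s_{j+1}\le s_j\quad(j<J). \tag{7}$$

**The potential.** Set $\pi_j=2^{-j/4}/\ell_j$ for $j<J$, and $\pi_J=1/\ell_J$. Let $Z=\sum_j\pi_j\ge1/\ell_J$ and
$$V=\prod_{j=j_0}^JS_j^{\pi_j/Z}.$$
Then $S_J\le V\le\|f\|^2$. The weighted AM–GM inequality gives
$$\mathbb E[V/V']-1\le\frac1Z\sum_j\pi_j\big(\mathbb E[S_j/S_j']-1\big). \tag{8}$$

**A step without inspection.** Define $p>1$ by $\rho^{-(p-1)}=2^{1/4}$, and take $N_0$ large enough that Lemma B.1(ii) applies. Let
$$g=|a|/\|f\|,\qquad X=\|\min\{g,1/s_J\}\|_p<\infty .$$
Write $h_j,\bar a_j,u_j$ for the quantities of Lemma B.2 at scale $j$. Since $|h_j|\ge gs_j$, we have $|\bar a_j|/\|f\|\le\min\{g,1/s_J\}$. Lemma B.1(ii) then gives
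$$\frac2{S_j}\mathbb E[\bar a_ju_j]\le\frac{2C_pX}{S_j}\sum_{i>2^j}\lambda_if_i^2\le C\ell_jX.$$
By (4),
$$\mathbb E[S_j/S_j']-1\le C\ell_jX-\tfrac1{10}\mathbb P(gs_j\ge1)+Ce^{-c2^j}. \tag{9}$$

We sum (9) with weights $\pi_j$. For the first and last terms,
$$\sum_j\pi_j\ell_j\le C,\qquad \sum_j\pi_je^{-c2^j}\le\sum_j\rho^{-j}e^{-c2^j}\le C.$$
For the middle term, (7) and the choice of $p$ give
$$s_j^{-p}=s_j^{-1}s_j^{-(p-1)}\le\frac{2^{(j+1)/4}}{\rho2^{j/2}\ell_j}\le C\pi_j.$$
By considering the largest $j$ with $gs_j\ge1$, if there is one, we also get from (7) that
$$\min\{g,1/s_J\}^p\le s_{j_0}^{-p}+\rho^{-2p}\sum_js_j^{-p}\mathbf 1\{gs_j\ge1\}.$$
Hence $\sum_j\pi_j\mathbb P(gs_j\ge1)\ge cX^p-C$.

The sum in (8) is therefore at most $CX-cX^p+C$. Since $p>1$, this is bounded above by a constant for all $X\ge0$. Thus
$$\mathbb E[V/V']\le1+C\ell_J\le1+C\lambda_k/\rho .$$

**A step with inspection.** By (5), (8) and $\ell_J/\ell_j\le2^{j-J}$,
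$$\mathbb E[V/V']-1\le C\sum_j\pi_j\ell_J2^{-j}\le C2^{-J}\Big(1+\sum_j2^{-j/4}\Big)\le \frac{C_1}k$$
for a constant $C_1$.

**Conclusion.** Let $V_t$ be the potential after step $t$. Let $Q_t$ count the inspections up to and including step $t$; it is $\mathcal F_{t-1}$-measurable. In both cases above, $Y_t=(1+C_1/k)^{-Q_t}/V_t$ satisfies
$$\mathbb E[Y_t\mid\mathcal F_{t-1}]\le(1+C\lambda_k)Y_{t-1}.$$
Since $V_N\le R_N$, $V_0\ge T_k$ and $Q_N\le Q$,
$$\mathbb E[1/R_N]\le e^{C_1Q/k}\,\mathbb EY_N\le e^{C_1Q/k+CN\lambda_k}/T_k.\qquad∎$$

### B.3 Variance Lower Bound

*Proof of Theorem 4.1(b) and (c).* We may assume that the claimed lower bounds are positive. Fix weights $\omega$ with $\kappa\ge C\log N$, so that Lemma B.2 applies and the last term of (4) is at most $1/N$. Let $L=\max\{\lambda_i:\omega_i>0\}$.

At a step without inspection, Lemma B.1(i) and (4) give
$$\mathbb E[S/S']\le1+\frac1N+\frac{10L}\sigma\|\bar a\|_2-\frac{s^2}{10S}\|\bar a\|_2^2\le1+\frac1N+\frac{250L^2S}{\sigma^2s^2}.$$
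At a step with inspection we use (5). Let $S^{(t)}$ be the value of $S$ after step $t$, and let $Y_t=(1+C/\kappa)^{-Q_t}/S^{(t)}$, with $C$ as in (5). In both cases,
$$\mathbb E[Y_t\mid\mathcal F_{t-1}]\le\Big(1+\frac1N\Big)Y_{t-1}+\frac{250L^2}{\sigma^2s^2}.$$
Iterating and using $S^{(N)}\le R_N$, we obtain
$$\mathbb E[1/R_N]\le e^{1+CQ/\kappa}\Big(\frac1{S^{(0)}}+\frac{250NL^2}{\sigma^2s^2}\Big). \tag{10}$$

For (b), take $\omega_i=\mathbf 1\{i>k\}$. Then $S^{(0)}=T_k$ and $\kappa=s^2/L^2\ge\rho^2k$, so (10) gives the claim.

For (c), take $k=\lceil C\log N\rceil$ and $\omega_i=\min\{1,\lambda_k^2/\lambda_i^2\}$. Then $\kappa\ge k$, $s^2\ge\lambda_k^2$, $L=1$ and $S^{(0)}\ge\lambda_k^2R_0$. By (1), $\lambda_k^{-2}$ is at most a constant power of $\log N$, so (10) gives the claim. ∎

## C Proof of the Comparison

We use Theorem 4.1 of Wu et al. (2022), with their parameters set to $s=0$ and $k^*=k^\dagger=k$, and with the Gaussian fourth moment constant $\alpha=3$. Write $\delta=w_0-w^*$ and
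$$\mathcal E(v)=\frac1{\gamma_0K}\sum_{i\le k}v_i^2+\sum_{i>k}\lambda_iv_i^2.$$
Their theorem states that, for any $k$ and any $\gamma_0<1/(9\operatorname{tr}(H)\log K)$,
$$\mathbb ER_M^{\rm geo}\lesssim\mathcal E\big((I-\gamma_0H)^K\delta\big)+\big(\sigma^2+\mathcal E(\delta)\log K\big)\frac{k+\gamma_0^2K^2\sum_{i>k}\lambda_i^2}{K}.$$
Both sides are continuous in $\delta$ for the norm $\|\cdot\|_H$, so the bound applies whenever $\|\delta\|_H<\infty$.

Suppose $k\le d/2$ and $\lambda_k>9\operatorname{tr}(H)\log^3M/M$. Then $\gamma_0=\log M/(K\lambda_k)$ is admissible. For this choice, $\mathcal E(\delta)\le R_0$, and the first term above is at most $R_0/M^2+T_k$. Using (1),
$$\mathbb ER_M^{\rm geo}\lesssim T_k+(\sigma^2+R_0)\frac{k\log^4M}M. \tag{11}$$

*Proof of Theorem 4.2.* Let $k_1=\lceil C\log N\rceil$, with $C$ from Theorem 4.1. Take $N_0$ large enough that $k_1\le2N$ and $\lambda_{k_1}\ge1/N$. Let $k$ be the least integer $k\ge k_1$ such that
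$$\lambda_k\le1/N\qquad\text{or}\qquad T_k\le\sigma^2k/N.$$
By (1), $k\le2N\le d/2$. Minimality and Assumption 3.2 give $\lambda_k\ge\rho/N$.

Let $C_2$ be the exponent in the condition on $M$. For large $C_2$, (11) applies. Since $\operatorname{tr}H\ge1$, it yields
$$\mathbb ER_M^{\rm geo}\lesssim T_k+\frac{\sigma^2k}{N(\log N)^{C_2}}.$$

We have $T_k\lesssim\underline R_N$: use Theorem 4.1(a) if $\lambda_k\le1/N$, and Theorem 4.1(b) otherwise. For the second term there are two cases.

- If $k>k_1$, then $T_{k-1}>\sigma^2(k-1)/N$. Theorem 4.1(b) at $k-1$ gives $\sigma^2k/N\lesssim\underline R_N$.
- If $k=k_1$, then Theorem 4.1(c) and $R_0\ge\sigma^2/N$ give $\underline R_N\ge\sigma^2/(N\log^CN)$. This bounds the second term once $C_2\ge C+1$. ∎

## D Proof of Upper Bound

### D.1 Proof of Theorem 4.3

**First phase.** Let $\hat f\in\mathbb R^k$ consist of the first $k$ coordinates of $H^{1/2}(\hat w-w^*)$. The remaining coordinates of $x$ act as independent Gaussian noise of variance $T_k$. The formula for the mean of an inverse Wishart matrix gives
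$$\mathbb E\|\hat f\|^2=\frac{(\sigma^2+T_k)k}{N-Q-k-1}\le4\Big(B_k+\frac{\sigma^2k}N\Big)\le\frac{\varepsilon^2}{20}.$$
So $\|\hat f\|\le\varepsilon$ with probability at least $0.95$. From now on, condition on a first phase for which this holds.

**One step of the second phase.** Let $\phi=H^{-1/2}\Delta$, which is supported on the first $k$ coordinates. Then $\|H\phi\|=\|\Delta\|_H$, and for $i\le k$,
$$f_i=\lambda_i\phi_i+\hat f_i,\qquad \phi_i'=\phi_i-az_i .$$
Call the state *active* if $\|H\phi\|>3\varepsilon$. An inactive state never changes.

In an active state, put $\eta=\|\phi\|/(5k)$. Almost surely,
$$a=\eta\operatorname{sgn}(r)\mathbf 1\{r\langle\phi,z\rangle>0\}=\frac\eta2\big(\operatorname{sgn}r+\operatorname{sgn}\langle\phi,z\rangle\big).$$
Consequently $|a|\le\eta$ and
$$\mathbb E[az]=\frac{\eta}{\sqrt{2\pi}}\Big(\frac f{\sqrt{\|f\|^2+\sigma^2}}+\frac\phi{\|\phi\|}\Big). \tag{12}$$
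We have $\|f\|\ge\|H\phi\|-\|\hat f\|\ge2\varepsilon$ and $\langle\phi,f\rangle\ge-\varepsilon\|\phi\|$. Thus (12) gives
$$\mathbb E\|\phi'\|^2\le\|\phi\|^2-\frac{\eta\|\phi\|}{\sqrt{2\pi}}+k\eta^2\le\Big(1-\frac1{26k}\Big)\|\phi\|^2. \tag{13}$$
For $i>k$, (12) gives $f_i\mathbb E[az_i]\ge0$. By (1), the tail $S=\sum_{i>k}f_i^2$ therefore satisfies
$$\mathbb ES'\le S+2k\lambda_k^2\eta^2=S+\frac{2\lambda_k^2}{25k}\|\phi\|^2. \tag{14}$$

**Summing over the second phase.** Let $\phi^{(t)}$ be the value of $\phi$ after $t$ steps of this phase. Let $\Phi_t=\|\phi^{(t)}\|^2$ if that state is active, and $\Phi_t=0$ otherwise. By (13),
$$\mathbb E\Phi_t\le\Big(1-\frac1{26k}\Big)^t\|\phi^{(0)}\|^2.$$
Also $\lambda_k^2\|\phi^{(0)}\|^2\le2B_k+2\varepsilon^2\le3\varepsilon^2$. Summing (14), the final tail has expectation at most $T_k+\frac{52}{25}\cdot3\varepsilon^2\le7\varepsilon^2$.

The final error in the first $k$ coordinates is at most
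$$2\|H\phi^{(Q)}\|^2+2\varepsilon^2\le20\varepsilon^2+2\Phi_Q.$$
By (1) and $Q\ge Ck\log(2k)$, we have $e^{-Q/(26k)}\le\lambda_k^2$, so $\mathbb E\Phi_Q\le3\varepsilon^2$.

The conditional expectation of $R_N$ is therefore at most $33\varepsilon^2$. By Markov's inequality, $R_N>660\varepsilon^2$ with conditional probability at most $0.05$. Adding the failure probability of the first phase completes the proof. ∎

### D.2 Proof of Corollary 4.4

Assumption 3.2 holds with $\rho=2^{-\nu}$. We have $T_k\asymp k^{1-\mu}$, and $B_k\asymp k^{1-\mu}$ when $\mu<2\nu+1$.

1. Take $k\asymp N^{1/\nu}$ in Theorem 4.1(a) and $k\asymp N^{1/\mu}$ in Theorem 4.1(b). For geometric decay, use (11) with $M=N$ and $k\asymp(N/\log^4N)^{1/\max\{\nu,\mu\}}$.
2. For the first rate, take $k\asymp N^{1/\mu}$ and $Q=\lfloor N/2\rfloor$ in Theorem 4.3. For a given $Q$, take $k=Q$ in Theorem 4.1(a) and $k=\lfloor cQ/\log Q\rfloor$ in Theorem 4.3.
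3. Take $k\asymp N^{1/\nu}$ and then $k=N$ in Theorem 4.1(a), noting that a rule inspects at most $N$ times. Take $k=\lfloor cN/\log N\rfloor$ and $Q=\lfloor N/2\rfloor$ in Theorem 4.3. ∎
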